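\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{Assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\nm}[1]{\langle #1\rangle}
\newcommand{\Dc}{\Delta^{\mathrm{cl}}}

\title{Sharp utility loss of Markov-modulated portfolios\\ in pure-jump models with more than two regimes}
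\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the pure-jump market of L\'opez and Serrano, the stock jumps at the transition times of an $m$-state Markov chain and the investor observes the jumps. For $m=2$ the log-optimal portfolio is a function of a two-state chain. For $m\ge3$ we find how much utility is lost by the best portfolio that is a function of any time-homogeneous $K$-state chain driven by the jumps. We assume bounded jumps, a drift and an interest rate common to all regimes, and a compact portfolio constraint with the myopic portfolios in its interior. In every market satisfying an explicit non-degeneracy condition, the loss for logarithmic utility has exact order $K^{-2/m}$, unless all jump intensities are equal, when it has order $K^{-2/(m-1)}$. For fractional power utility of terminal wealth the order is $K^{-2/(m+1)}$, provided an explicit hedging term is non-zero. The proofs rest on a multidimensional counterpart of the Aldous--Shepp inequality and on regime chains laid out along the flow lines of the filter.
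\end{abstract}

\section{Introduction}

This paper measures how far the explicit portfolios of L\'opez and Serrano \cite{LS} can be carried beyond two regimes. In their market, which extends the jump-telegraph model of L\'opez and Ratanov \cite{LR}, the stock jumps exactly when a Markov chain $\eps(\cdot)$ with $m$ states changes state. The law of a jump depends on the state being left, and the filtration is generated by the jumps. Their log-optimal portfolio is $\bar\pi_{\eps(t-)}$, with one constant $\bar\pi_i$ for each regime. It is obtained under the hypothesis that the compensator of the jumps is modulated by $\eps(\cdot)$, and they verify this hypothesis for $m=2$.

With two regimes the parity of the number of jumps reveals the state. With three, the investor sees when the chain moves but not where it goes. One may still hope to keep a portfolio of the form $a(Z_{t-})$, by replacing $\eps(\cdot)$ with a larger chain $Z$ that the investor can run from the observed jumps. If $Z$ has $K$ states we call this a \emph{$K$-regime portfolio}. We place no restriction on the values $a(z)$, on the transition rates of $Z$, or on its reaction to a jump. We ask for the smallest loss of expected utility, $\Delta_K$, among such portfolios. We also study the loss $\Dc_K$ when these data may depend on calendar time, that is, when the investor has a clock.

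The two-regime model is taken further by Junca and Serrano \cite{JS}, and Choulli and Yin \cite{CY} characterize log-optimal portfolios in general switching models with an observed chain. For hidden chains, B\"auerle and Rieder \cite{BR} and Callegaro, Di Masi and Runggaldier \cite{CDR} reduce the portfolio problem to one for the filter, as we do. Upper bounds on the error of finite approximations of a filter are given by Pham, Runggaldier and Sellami \cite{PRS}, Brandejsky, de Saporta and Dufour \cite{BSD}, Marzen and Crutchfield \cite{MC}, and Kara and Y\"uksel \cite{KY}. Kutay, Eryilmaz and Shroff \cite{KES} study the limits and design of finite-memory controllers in discrete time. Our lower bounds have two classical sources. One is the quantization bound $K^{-2/d}$ for the mean square error of $K$ points in dimension $d$, see Graf and Luschgy \cite{GL}. The other is the theorem of Aldous and Shepp \cite{AS} that the absorption time of a chain with $K$ transient states has squared coefficient of variation at least $1/K$. We borrow the use of a quadratic variation from their proof.

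Our result is that, for $m\ge3$ and for each non-degenerate market, the losses have the following exact orders (Theorems \ref{thmlog} and \ref{thmpower}). Here $\lambda_i$ is the jump intensity in regime $i$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & $\Delta_K$ & $\Dc_K$\\ \hline
logarithmic utility, all $\lambda_i$ equal & $K^{-2/(m-1)}$ & $K^{-2/(m-1)}$\\
logarithmic utility, $\lambda_i$ not all equal & $K^{-2/m}$ & $K^{-2/(m-1)}$\\
fractional power utility, non-zero hedging term & $K^{-2/(m+1)}$ & $K^{-2/(m-1)}$
\end{tabular}
\end{center}
So two states give a logarithmic investor the exact optimum when $m=2$, while for $m=3$ and unequal intensities a loss of $\epsilon$ requires of the order of $\epsilon^{-3/2}$ states. The exponent $2/(m-1)$ is the one that quantization of the filter suggests. The exponents $2/m$ and $2/(m+1)$ appear to be new. They arise because a time-homogeneous chain that follows a flow in $\R^d$ with accuracy $h$ must distinguish $h^{-(d-1)}$ flow lines and spend $h^{-2}$ states on each. Lemma \ref{track} shows that these states cannot be shared among the lines.

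We take the drift and the interest rate to be the same in all regimes, so that prices carry no information beyond the jumps. If these coefficients separate the regimes and are observed, the chain is observed too, and our question does not arise. Jumps are bounded, and portfolios lie in a compact interval whose interior contains the constants $\bar\pi_i$. For power utility we treat terminal wealth only. The lower bounds need non-degeneracy (Assumption \ref{nondeg}), which we verify in an example for every $m\ge3$; the upper bounds do not. Constants depend on the market and on the horizon, and we do not determine them.

Section 2 sets up the market and the loss. Section 3 proves the lower bounds, and Section 4 constructs portfolios that attain them. Section 5 applies both to logarithmic and power utility, and ends with the case of power utility and two regimes.

\section{Market model, filter and $K$-regime portfolios}

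We first recall the model and define the quantities to be estimated.

Fix a horizon $T>0$ and $m\ge2$. The chain $\eps(\cdot)$ on $\{0,\dots,m-1\}$ starts from a known state $i_0$. It leaves $i$ at rate $\lambda_i>0$ and then moves to $j$ with probability $P_{ij}$, where $P_{ii}=0$. At the $n$-th transition time $\tau_n$ the stock makes a relative jump $Y_n$. Given the chain, the marks $Y_n$ are independent with laws $F_{\eps(\tau_n-)}$. The $F_i$ are carried by a compact set $E\subset(-1,\infty)$ and have no atom at $0$. Let $\gamma(dy,dt)$ be the counting measure of $(Y_n,\tau_n)_{n\ge1}$ and let $N_t$ be the number of jumps up to time $t$. All exponential moments of $N_T$ are finite. The interest rate is $r$, and
\[
dS_t=S_{t-}\Bigl(\mu\,dt+\int_E y\,\gamma(dy,dt)\Bigr).
\]
This is the model of \cite{LS} with $f_i(y)=y$, $\mu_i=\mu$ and $r_i=r$. By \emph{the market} we mean the pair $(\eps,\gamma)$. The filtration $(\mathcal F_t)$ is generated by $\gamma$ and by a random element, independent of the market, that the investor may use to randomize.

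Let $\Sigma$ be the simplex of probability row vectors in $\R^m$, with vertices $e_i$. Let $\one$ and $\lambda$ be the columns with entries $1$ and $\lambda_i$, and put $\Lambda=\operatorname{diag}(\lambda_i)$. For a non-negative row $q\ne0$ write $\nm{q}=q/(q\one)$, and put $\nm{0}=e_0$. Write $F_i(dy)=\ell_i(y)\,\nu(dy)$ for a finite measure $\nu$, and set
\[
M(y):=\operatorname{diag}\bigl(\lambda_i\ell_i(y)\bigr)P .
\]
A \emph{word} $w=(s_0,y_1,s_1,\dots,y_n,s_n)$ lists successive waiting times and marks. Its duration is $|w|=\sum_k s_k$. We put
\[
W(w):=e^{-s_0\Lambda}M(y_1)e^{-s_1\Lambda}\cdots M(y_n)e^{-s_n\Lambda},\qquad dw:=ds_0\cdots ds_n\,\nu(dy_1)\cdots\nu(dy_n).
\]
Let $p_t\in\Sigma$ be the law of $\eps(t)$ given $\mathcal F_t$, and let $w_{t,u}$ be the word observed on $(t,u]$. Summing over the paths of the chain and using Bayes' rule gives, for $\phi\ge0$,
\begin{equation}\label{filter}
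p_u=\nm{p_tW(w_{t,u})},\qquad
\Exp\Bigl[\int_t^T\phi(w_{t,u})\,du\Bigm|\mathcal F_t\Bigr]=\int_{|w|\le T-t}\phi(w)\,p_tW(w)\one\,dw .
\end{equation}
In particular, the filter follows the flow $\Phi_s(p):=\nm{pe^{-s\Lambda}}$ between jumps. The compensator of $\gamma$ is $p_{t-}M(y)\one\,\nu(dy)\,dt$; see Br\'emaud \cite{Bre} for this calculus.

Fix a compact interval $\Pi$ such that $1+\pi y>0$ on $\Pi\times E$. A \emph{portfolio} is a predictable $\Pi$-valued process $\pi$, the fraction of wealth held in the stock. Unit initial wealth without consumption evolves as
\[
V_t=\exp\Bigl(\int_0^t\beta(\pi_s)\,ds\Bigr)\prod_{\tau_n\le t}(1+\pi_{\tau_n}Y_n),\qquad \beta(\pi):=r+\pi(\mu-r).
\]
With initial wealth $x>0$ and consumption rate $c$, wealth is $V^{x,c}_t=V_t\bigl(x-\int_0^tc_s/V_s\,ds\bigr)$, and it must stay non-negative. For $\alpha\in[0,1)$ we define the value of a portfolio by
\[
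J(\pi):=\sup_c\Exp\Bigl[\int_0^T\ln c_t\,dt+\ln V_T^{x,c}\Bigr]\quad(\alpha=0),\qquad
J(\pi):=\frac{\Exp[(xV_T)^\alpha]}{\alpha}\quad(\alpha>0).
\]
Its \emph{loss} is $\Loss(\pi):=\sup_{\pi'}J(\pi')-J(\pi)$. The benchmark here is an investor with the same observations.

A \emph{$K$-regime portfolio} is $\pi_t=a(Z_{t-})$, where $a:\{1,\dots,K\}\to\Pi$ and $Z$ is an adapted process of the following kind. Given the market, $Z$ is Markov with a fixed initial law, it has generator $A$ between the times $\tau_n$, and it moves by a stochastic matrix $R(Y_n)$ at $\tau_n$. The initial law, $A$, $a$ and the Borel map $R$ are arbitrary. In a $K$-regime portfolio \emph{with a clock}, $A$, $R$ and $a$ may also be bounded Borel functions of $t$. We denote the infimum of $\Loss$ over the two classes by $\Delta_K$ and $\Dc_K$. Both are non-increasing in $K$, and $\Dc_K\le\Delta_K$.

From now on $c$ and $C$ are positive constants that depend neither on $K$ nor on the portfolio, and $\asymp$ means equality up to such constants. Let $u_0=\ln$ and $u_\alpha(z)=(z^\alpha-1)/\alpha$, and let $g(\pi)$ be the column with entries
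\[
g_i(\pi):=\beta(\pi)+\lambda_i\int_Eu_\alpha(1+\pi y)\,F_i(dy).
\]
Each $g_i$ is smooth, with $g_i''\le-c$ on $\Pi$.

\begin{Assumption}\label{interior}
Each $g_i$ attains its maximum at an interior point $\bar\pi_i$ of $\Pi$.
\end{Assumption}

The equations $g_i'(\bar\pi_i)=0$ are the first-order conditions in \cite[Theorems 5.2 and 5.6]{LS}. For a non-negative row $q\neq0$, the \emph{myopic portfolio} $\pi^\circ(q)$ is the maximizer of $qg(\pi)$. It lies between $\min_i\bar\pi_i$ and $\max_i\bar\pi_i$ and solves $qg'(\pi^\circ(q))=0$. Hence it is smooth and homogeneous of degree zero.

The next property lets us treat both utilities together. It is proved for each of them in Section 5, so it does not restrict the market.

\begin{Assumption}\label{quad}
There are $\kappa\ge1$ and a function $H$ on $[0,T]\times\Sigma\times\Pi$, with $\partial_\pi^2H\le-c$ and $\partial_\pi H$ Lipschitz, such that every portfolio satisfies
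\[
\Loss(\pi)=\Exp\int_0^T\Gamma_t\,G(t,p_t,\pi_t)\,dt,\qquad G(t,p,\pi):=\max_\Pi H(t,p,\cdot)-H(t,p,\pi).
\]
The process $\Gamma$ may depend on $\pi$, and $c\kappa^{-N_t}\le\Gamma_t\le C\kappa^{N_t}$.
\end{Assumption}

Let $\pi^*(t,p)$ be the maximizer of $H(t,p,\cdot)$. Then $\pi^*$ is Lipschitz and
\begin{equation}\label{gap}
G(t,p,\pi)\ge c|\pi-\pi^*(t,p)|^2,\qquad G(t,p,\pi^*(s,q))\le C\bigl(|t-s|^2+|p-q|^2\bigr).
\end{equation}
The first inequality is strong concavity. The other two claims follow from it and from
\[
G(t,p,\pi^*(s,q))+G(s,q,\pi^*(t,p))=\int_{\pi^*(s,q)}^{\pi^*(t,p)}\bigl[\partial_\pi H(t,p,\pi)-\partial_\pi H(s,q,\pi)\bigr]d\pi,
\]
since the right side is at most $C(|t-s|+|p-q|)\,|\pi^*(t,p)-\pi^*(s,q)|$.

\section{Martingale lower bound and main result}

We begin with an inequality about Markov chains alone. It bounds the accuracy with which $K$ states can follow a uniform motion from a random starting point.

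\begin{lemma}\label{track}
Let $\delta>0$ and $\zeta\in\R^d\setminus\{0\}$. Let $Z$ be a time-homogeneous Markov chain on $K$ states with respect to a filtration $(\calG_s)_{0\le s\le2\delta}$, and let $X$ be a bounded $\calG_0$-measurable vector in $\R^d$. If $d\ge2$, suppose that the orthogonal projection $X^\perp$ of $X$ on $\zeta^\perp$ has a density bounded by $b$. Then every $\psi:\{1,\dots,K\}\to\R^d$ satisfies
\[
\Exp\int_0^{2\delta}|\psi(Z_s)-X-s\zeta|^2\,ds\ge cK^{-2/(d+1)},
\]
where $c$ depends only on $d$, $\delta$, $|\zeta|$ and $b$.
\end{lemma}

\begin{proof}
Put $D_s=\psi(Z_s)-X-s\zeta$, and let $h>0$ be any number with $\Exp\int_0^{2\delta}|D_s|^2ds\le h^2$. Let $A$ be the generator of $Z$. Fix a smooth probability density $\phi$ with compact support in $(0,\delta)$, and define
\[
\chi:=\int\phi(u)\bigl(e^{uA}\psi-u\zeta\bigr)\,du,\qquad\text{so that}\qquad A\chi=-\int\phi'(u)e^{uA}\psi\,du .
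\]
We have $\int\phi'(u)\,du=0$ and $\int u\phi'(u)\,du=-1$. For $s\le\delta$ the Markov property therefore gives
\begin{align*}
\chi(Z_s)-X-s\zeta&=\Exp\Bigl[\int\phi(u)D_{s+u}\,du\Bigm|\calG_s\Bigr],\\
A\chi(Z_s)-\zeta&=-\Exp\Bigl[\int\phi'(u)D_{s+u}\,du\Bigm|\calG_s\Bigr].
\end{align*}
Both are bounded in norm by a constant times the martingale $\Exp[\int_0^{2\delta}|D_u|\,du\mid\calG_s]$. By Doob's inequality,
\[
D^*:=\sup_{s\le\delta}\bigl(|\chi(Z_s)-X-s\zeta|+|A\chi(Z_s)-\zeta|\bigr)\quad\text{satisfies}\quad\Exp[(D^*)^2]\le Ch^2 .
\]
At time $\delta$, the martingale $\chi(Z_s)-\chi(Z_0)-\int_0^sA\chi(Z_u)\,du$ has norm at most $(2+\delta)D^*$. Its quadratic variation
\[
Q:=\sum_{0<s\le\delta}|\chi(Z_s)-\chi(Z_{s-})|^2
\]
thus has mean at most $Ch^2$. Choose $C_1$ so that $\Prob(D^*>C_1h)\le1/4$ and $\Prob(Q>C_1h^2)\le1/4$.

Let $K_X$ be the number of states $z$ with $|\chi(z)^\perp-X^\perp|\le C_1h$. The bound on the density gives $\Exp K_X\le CKh^{d-1}$, and for $d=1$ this is trivial. By Markov's inequality there is an outcome for which
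\[
D^*\le C_1h,\qquad Q\le C_1h^2,\qquad K_X\le4CKh^{d-1}.
\]
For this outcome, $Z$ visits at most $K_X$ states during $[0,\delta]$. Erase the loops of its path. What remains leads from $Z_0$ to $Z_\delta$ in fewer than $K_X$ steps, and these steps are distinct jumps of $Z$. The Cauchy--Schwarz inequality gives
\[
\delta|\zeta|-2C_1h\le|\chi(Z_\delta)-\chi(Z_0)|\le\sqrt{K_XQ}\le C\sqrt{Kh^{d+1}} .
\]
Hence $h\ge c$ or $Kh^{d+1}\ge c$, and either implies the claim.
\end{proof}

To apply the lemma we need two facts: that the filter spreads over an open set, and that a good portfolio must remember all of it. Neither is automatic, because marks and portfolios are scalars while the filter has $m-1$ coordinates.

\begin{Assumption}[Non-degeneracy]\label{nondeg}\leavevmode
\begin{itemize}
\item[(i)] $P$ is invertible, and some power of $P$ has only positive entries.
\item[(ii)] On some open interval $E_0\subset E$, each $F_i$ has a positive $C^1$ Lebesgue density $\ell_i$, and the functions $1,\ln(\ell_1/\ell_0),\dots,\ln(\ell_{m-1}/\ell_0)$ are linearly independent on $E_0$.
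\item[(iii)] The $\bar\pi_i$ are not all equal.
\end{itemize}
\end{Assumption}

Since $P$ has zero diagonal, (i) forces $m\ge3$. We take $\nu$ to agree with Lebesgue measure on $E_0$. For $\by\in E_0^n$ write $W(\by)=M(y_1)\cdots M(y_n)$, which corresponds to a word of duration zero. On positive rows we use the coordinates $\theta(q)=(\ln(q_i/q_0))_{1\le i<m}$. In them the flow is a translation:
\begin{equation}\label{transl}
\theta(\Phi_s(p))=\theta(p)+s\zeta_0,\qquad\zeta_0:=(\lambda_0-\lambda_i)_{1\le i<m}.
\end{equation}

\begin{lemma}\label{rank}
Under Assumptions \ref{interior} and \ref{nondeg} there are $n$ and a non-empty open set $O\subset E_0^n$ on which $W(\by)$ has positive entries, and for which the following hold.
\begin{itemize}
\item[(a)] For each $p\in\Sigma$, the map $\by\mapsto\theta(pW(\by))$ has rank $m-1$ throughout $O$.
\item[(b)] For each positive $p\in\Sigma$, the differentials at $p$ of the functions $q\mapsto\pi^\circ(qW(\by))$, $\by\in O$, have common kernel $\R p$. Equivalently, in the coordinates $\theta$ they span the dual of $\R^{m-1}$.
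\end{itemize}
\end{lemma}

\begin{proof}
We use a maximal rank argument of the kind familiar in control theory, see Jakubczyk and Sontag \cite{JaS}. Let $\calT(\by)$ be the linear span of $W(\by)$ and its first partial derivatives. Each $M(y)$, $y\in E_0$, is invertible, and appending a mark gives
\begin{equation}\label{append}
\calT(\by,y)M(y)^{-1}=\calT(\by)+\R\,W(\by)\operatorname{diag}\bigl(\ell_i'(y)/\ell_i(y)\bigr).
\end{equation}
So appending a mark never lowers the dimension. Hence the maximum of $\dim\calT(\by)$ over all finite sequences is attained at some length $n$ for which $P^n$ is positive. Let $O\subset E_0^n$ be the open set where it is attained. Like $P^n$, the matrix $W(\by)$ is positive there.

For $\by\in O$, maximality and \eqref{append} show that $\calT(\by)$ contains $W(\by)\operatorname{diag}(\ell_i'(y)/\ell_i(y))$ for all $y\in E_0$. These diagonal matrices and the identity span all diagonal matrices. Indeed, a vector $(k_i)$ orthogonal to all of them has $\sum_i k_i=0$ and $\sum_i k_i\ln\ell_i$ constant on $E_0$, so it vanishes by (ii). Therefore
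\begin{equation}\label{diag}
W(\by)B\in\calT(\by)\quad\text{for every diagonal matrix }B\text{ and every }\by\in O .
\end{equation}
As $B$ varies, $pW(\by)B$ runs through $\R^m$. Since $\theta$ is homogeneous of degree zero, (a) follows.

For (b), implicit differentiation gives
\[
d\pi^\circ_q(\dot q)=-\frac{\dot q\,g'(\pi^\circ(q))}{q\,g''(\pi^\circ(q))}.
\]
By (iii) the column $g'(\pi)$ is never zero. With (a), this shows that $\by\mapsto\pi^\circ(pW(\by))$ is an open map on $O$. Fix a point of $O$ where its value differs from every $\bar\pi_i$, and let $W$ be the matrix at that point. All entries of $b:=g'(\pi^\circ(pW))$ are then non-zero.

Let $\dot p$ lie in the common kernel. The function $\Psi(W')=\dot p\,W'g'(\pi^\circ(pW'))$ of a positive matrix $W'$ is homogeneous and vanishes at $W(\by)$ for all $\by\in O$. By \eqref{diag}, its derivative at $W$ vanishes in every direction $WB$ with $B$ diagonal. If $pWBb=0$, then $\pi^\circ(pW')$ is stationary in that direction, and we get $\dot p\,WBb=0$. So the linear form $B\mapsto\sum_i(\dot pW)_iB_{ii}b_i$ is a multiple of $B\mapsto\sum_i(pW)_iB_{ii}b_i$. As no $b_i$ is zero, $\dot pW$ is a multiple of $pW$, and $\dot p\in\R p$. Conversely, $p$ is in the kernel by homogeneity.
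\end{proof}

A function is \emph{strictly differentiable} at a point if it differs from a linear map by a function whose Lipschitz constant on the $\delta$-neighbourhood of that point, within the domain, tends to $0$ with $\delta$. The derivative is continuous on the set of such points. We can now state the main result.

\begin{theorem}\label{main}
Let Assumptions \ref{interior}--\ref{nondeg} hold. Suppose that $\pi^*(T,\cdot)=\pi^\circ$ and that $\pi^*$ is strictly differentiable at $(T,p)$ for every positive $p\in\Sigma$. Then, for all $K\ge1$:
\begin{itemize}
\item[(a)] $\Dc_K\ge cK^{-2/(m-1)}$.
\item[(b)] If $\pi^*$ does not depend on $t$ and the $\lambda_i$ are not all equal, then $\Delta_K\ge cK^{-2/m}$.
\item[(c)] If $\partial_t\pi^*(T,\bar q)\ne0$, where $\bar q\in\Sigma$ is the left Perron vector of $M(\bar y)$ for some $\bar y\in E_0$, then $\Delta_K\ge cK^{-2/(m+1)}$.
\end{itemize}
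\end{theorem}

\begin{proof}
Take $n$ and $O$ from Lemma \ref{rank}, fix $\by^0\in O$, and put $p^0=\nm{e_{i_0}W(\by^0)}$. In cases (a) and (b) let $\xi=\theta(p)$ and $d=m-1$. In case (c) let $\xi=(t,\theta(p))$ and $d=m$. Write $\xi_t$ for the value of $\xi$ at $(t,p_t)$.

\emph{Step 1. Future optimal portfolios determine $\xi$.} We claim that there are finite sequences $\by^1,\dots,\by^d$ of marks in $E_0$ such that the functions $\pi^*(t,\nm{pW(\by^j)})$ have linearly independent differentials in $\xi$ at $(T,p^0)$. In cases (a) and (b) this is Lemma \ref{rank}(b).

In case (c) it remains to show that $dt$ belongs to the span of all such differentials. By the Perron--Frobenius theorem, a scalar multiple of $M(\bar y)^k$ converges, as $k\to\infty$, to a positive matrix with rows proportional to $\bar q$. So $\nm{p^0M(\bar y)^k}\to\bar q$, and the derivative of $p\mapsto\nm{pM(\bar y)^k}$ at $p^0$ tends to zero. The corresponding differentials converge to $\partial_t\pi^*(T,\bar q)\,dt\neq0$. The span is closed, so the claim holds.

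For small $\delta>0$ let $I=[T-3\delta,T-\delta]$. Let $\calW_j$ be the set of words of duration at most $\delta$ whose sequence of marks has the length of $\by^j$ and lies within $\delta$ of it. Given $w^j\in\calW_j$ for $1\le j\le d$, set
\[
\Xi(\xi):=\bigl(\pi^*(t+|w^j|,\nm{pW(w^j)})\bigr)_{1\le j\le d}.
\]
In case (a) we freeze $t=T-3\delta$, and in case (b) the right side does not depend on $t$. Let $U$ be a closed ball centred at $\theta(p^0)$. Put $\calD=U$ in cases (a) and (b), and $\calD=I\times U$ in case (c).

The map $\theta(p)\mapsto\theta(pW(w))$ and its derivative are jointly continuous in $(p,w)$. By strict differentiability, $\Xi$ therefore differs on $\calD$ from a fixed invertible linear map by a function whose Lipschitz constant tends to zero with $\delta$ and the radius of $U$, uniformly in the $w^j$. We fix $U$ so that, for all small $\delta$ and all choices of the $w^j$,
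\begin{equation}\label{bilip}
|\xi-\xi'|\le C|\Xi(\xi)-\Xi(\xi')|,\qquad\xi,\xi'\in\calD .
\end{equation}

\emph{Step 2. An event on which the filter has a density.} Let $\Omega_0$ be the event that exactly $n$ jumps occur up to time $T-\delta$, that all of them occur in $(T-4\delta,T-3\delta]$, and that their sequence of marks lies within $\delta$ of $\by^0$. It has positive probability. Write $\Prob_0=\Prob(\cdot\mid\Omega_0)$. The vertex $e_{i_0}$ is fixed by the flow, so on $\Omega_0$
\[
X:=\theta(p_{T-3\delta})=\theta\bigl(e_{i_0}W(w_{T-4\delta,T-3\delta})\bigr).
\]
If $\delta$ is small, then $\theta(p_t)\in U$ on $\Omega_0$ for all $t\in I$.

By Lemma \ref{rank}(a) we can select $m-1$ of the marks so that, for small $\delta$, the Jacobian of $X$ in these marks stays close to a fixed invertible matrix. With the jump times and the other marks fixed, $X$ is then an injective function of the selected marks, with Jacobian determinant bounded away from zero. The times and marks have a bounded joint density under $\Prob_0$, so $X$ has a bounded density too. We now fix such a $\delta$. None of these choices depends on the portfolio.

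\emph{Step 3. Recovering $\xi_t$ from $Z_t$.} Take a $K$-regime portfolio $\pi$, with a clock in case (a). For almost every $u>t$, the mean of $\pi_u$ given the market and $Z_t$ has the form $a_w(Z_t)$ with $w=w_{t,u}$. Without a clock, the function $a_w$ does not depend on $t$.

Fix $t\in I$. In Assumption \ref{quad}, keep only the times $u>t$ with $w_{t,u}\in\calW_j$ and the event $\{N_t\le n\}$. There $\Gamma_u\ge c$. Also $pW(w)\one\ge c$ for all $p\in\Sigma$ and $w\in\calW_j$. By \eqref{gap}, Jensen's inequality and \eqref{filter},
\[
\Loss(\pi)\ge c\int_{\calW_j}\Exp\Bigl[\bigl|\pi^*(t+|w|,\nm{p_tW(w)})-a_w(Z_t)\bigr|^2;\ N_t\le n\Bigr]dw .
\]
In case (a) take $t=T-3\delta$. In cases (b) and (c) integrate over $t\in I$. Then choose $w^j\in\calW_j$ at which the resulting function of $w$ is at most its average over $\calW_j$.

Put $\bar a(z)=(a_{w^j}(z))_{1\le j\le d}$, and let $\psi(z)$ minimize $|\Xi(\cdot)-\bar a(z)|$ over $\calD$. By \eqref{bilip}, every $\xi\in\calD$ satisfies
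\[
|\xi-\psi(z)|\le C|\Xi(\xi)-\Xi(\psi(z))|\le2C|\Xi(\xi)-\bar a(z)| .
\]
Restricting the expectations to $\Omega_0$, we obtain
\begin{align}
\Exp_0|X-\psi(Z_{T-3\delta})|^2&\le C\Loss(\pi)&&\text{in case (a)},\label{decA}\\
\Exp_0\int_I|\xi_t-\psi(Z_t)|^2\,dt&\le C\Loss(\pi)&&\text{in cases (b) and (c)}.\label{decB}
\end{align}

\emph{Step 4. Counting states.} Since $X$ has a bounded density, $K$ balls of radius $cK^{-1/(m-1)}$ carry at most half of its law. With \eqref{decA} this proves (a).

In the other cases there are no price jumps in $I$ under $\Prob_0$. So on $I$ the process $Z$ is a Markov chain with generator $A$, in the filtration generated by the whole market and the past of $Z$. In case (b), \eqref{transl} gives $\xi_{T-3\delta+s}=X+s\zeta_0$ with $\zeta_0\ne0$. As $X$ is bounded and has a bounded density, its projection on $\zeta_0^\perp$ has a bounded density. In case (c),
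\[
\xi_{T-3\delta+s}=(T-3\delta,X)+s(1,\zeta_0),
\]
and the projection of $(T-3\delta,X)$ on $(1,\zeta_0)^\perp$ is an invertible affine function of $X$. Now \eqref{decB} and Lemma \ref{track}, with $d=m-1$ and $d=m$ respectively, prove (b) and (c).
\end{proof}

\begin{remark}
By Step 2, $\pi^\circ(p_t)$ has no atoms under $\Prob_0$ for $t\in I$. Since $\pi^\circ(p_t)$ is determined by the intensity kernel $p_tM(y)\one\,\nu(dy)$, this kernel takes uncountably many values. So in a non-degenerate market the hypothesis on the compensator in \cite[Assumption 1]{LS} fails for the filtration of the jumps, and no other finite-valued process can play the role of $\eps(\cdot)$ in it.
\end{remark}

\section{Regime chains along the flow lines of the filter}

In this section we show that the three bounds of Theorem \ref{main} are attained. Non-degeneracy is not used.

We equip $\Sigma$ with the Hellinger distance $\varrho(p,q)=|\sqrt p-\sqrt q|$, where the roots are taken entrywise and the norm is Euclidean. Then $|p-q|\le2\varrho(p,q)$. The space $(\Sigma,\varrho)$ is isometric to part of the unit sphere, so an $h$-separated set has at most $Ch^{-(m-1)}$ points for $0<h\le1$. Constants in this section do not depend on $h$.

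For a non-negative matrix $M$ and $p,q\in\Sigma$,
\begin{equation}\label{hell}
(pM\one)\,\varrho(\nm{pM},\nm{qM})^2\le4\bigl|\sqrt{pM}-\sqrt{qM}\bigr|^2\le4\sum_i(M\one)_i(\sqrt{p_i}-\sqrt{q_i})^2 .
\end{equation}
The first inequality is $|a|\,\bigl|a/|a|-b/|b|\bigr|\le2|a-b|$, and it is immediate if $pM$ or $qM$ is zero. The second is the reverse triangle inequality in each column. Taking $M=e^{-s\Lambda}$ shows that the maps $\Phi_s$ are uniformly bi-Lipschitz for $s$ in a bounded subset of $\R$.

Let $\sigma(q)^2=\frac12\sum_{i,j}q_iq_j(\lambda_i-\lambda_j)^2$ be the variance of the intensity under $q$. For bounded $s$ and $s'$,
\begin{equation}\label{speed}
\varrho(\Phi_s(q),\Phi_{s'}(q))\asymp\sigma(q)\,|s-s'| .
\end{equation}
To see this, note that the entries of $\Phi_s(q)$ are comparable to those of $q$. So $\sigma(\Phi_s(q))\asymp\sigma(q)$, and we may take $s'=0$. The curve $\sqrt{\Phi_s(q)}$ has speed $\sigma(\Phi_s(q))/2$, which gives the upper bound. For the lower bound, put $q'=\Phi_s(q)$. The derivative of $\Phi_s(q)\lambda$ is $-\sigma(\Phi_s(q))^2$, so
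\[
c\,\sigma(q)^2|s|\le|q\lambda-q'\lambda|=\Bigl|\sum_i(\lambda_i-q\lambda)\bigl(\sqrt{q_i}+\sqrt{q_i'}\bigr)\bigl(\sqrt{q_i}-\sqrt{q_i'}\bigr)\Bigr|\le C\sigma(q)\,\varrho(q,q').
\]

\begin{lemma}\label{prop}
Let $(q_t)$ be an adapted $\Sigma$-valued process, right-continuous with left limits. Let $\tau(t)$ be the last price jump up to time $t$, or $0$ if there is none. Suppose that
\begin{itemize}
\item[(i)] $\varrho(q_0,p_0)\le Ch$, and $\varrho(q_{\tau_n},\nm{q_{\tau_n-}M(Y_n)})\le Ch$ whenever $\tau_n\le T$;
\item[(ii)] for each $t\le T$, the mean of $\varrho(q_t,\Phi_{t-\tau(t)}(q_{\tau(t)}))^2$ given the market is at most $Ch^2$.
\end{itemize}
Then $f(t):=\Exp[\kappa^{N_t}\varrho(p_t,q_t)^2]\le Ch^2$ for $t\le T$.
\end{lemma}

\begin{proof}
We have $p_t=\Phi_{t-\tau(t)}(p_{\tau(t)})$. The Lipschitz property of the flow, (i) and (ii) give
\[
f(t)\le Ch^2\,\Exp[\kappa^{N_T}]+C\,\Exp\sum_{\tau_n\le t}\kappa^n\varrho\bigl(\nm{p_{\tau_n-}M(Y_n)},\nm{q_{\tau_n-}M(Y_n)}\bigr)^2 .
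\]
Replace the sum by its compensator and apply \eqref{hell}. Since $\int(M(y)\one)_i\,\nu(dy)=\lambda_i$, we get $f(t)\le Ch^2+C\int_0^tf(s)\,ds$. The function $f$ is bounded, and Gronwall's lemma finishes the proof.
\end{proof}

The next lemma covers the simplex by pieces of flow lines. Slow pieces, near the fixed points of the flow, cover little, but they will also need few states.

\begin{lemma}\label{cover}
For $0<h\le1$ there is a finite family $(q^j)$ in $\Sigma$ such that every $q\in\Sigma$ is within $Ch$ of some $\Phi_s(q^j)$ with $|s|\le1$, and
\[
\sum_jn_j\le Ch^{-m},\qquad n_j:=1+\lfloor\sigma(q^j)^2/h^2\rfloor .
\]
\end{lemma}

\begin{proof}
Take a maximal family such that $\varrho(\Phi_s(q^j),q^l)>h$ for all $j\neq l$ and $|s|\le1$. It is $h$-separated, hence finite. By maximality, each $q$ satisfies $\varrho(\Phi_s(q^j),q)\le h$ or $\varrho(\Phi_s(q),q^j)\le h$ for some $j$ and some $|s|\le1$. Applying $\Phi_{-s}$ in the second case gives the covering property.

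Put $\sigma_j=\sigma(q^j)$. Consider the points $\Phi_s(q^j)$ with $s\in[0,1]$ a multiple of $h/\sigma_j$, taking only $s=0$ if $\sigma_j=0$. Two of them with the same $j$ are $ch$ apart by \eqref{speed}. For $j\ne l$,
\[
\varrho(\Phi_s(q^j),\Phi_{s'}(q^l))\ge c\,\varrho(\Phi_{s-s'}(q^j),q^l)>ch .
\]
Counting these points gives $\sum_j(1+\sigma_j/h)\le Ch^{-(m-1)}$. Since $\sigma$ is bounded, $n_j\le Ch^{-1}(1+\sigma_j/h)$, and the claim follows.
\end{proof}

\begin{theorem}\label{upper}
Let Assumption \ref{quad} hold. Then, for all $K\ge1$:
\begin{itemize}
\item[(a)] $\Dc_K\le CK^{-2/(m-1)}$. The same bound holds for $\Delta_K$ if $\pi^*$ does not depend on $t$ and all $\lambda_i$ are equal.
\item[(b)] If $\pi^*$ does not depend on $t$, then $\Delta_K\le CK^{-2/m}$.
\item[(c)] $\Delta_K\le CK^{-2/(m+1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Losses are bounded. So it suffices to achieve a loss $Ch^2$, for each $0<h\le1$, with $Ch^{-(m-1)}$, $Ch^{-m}$ and $Ch^{-(m+1)}$ states respectively. In each construction the states carry labels in $\Sigma$, and $q_t$ is the label of the current state. At time $0$ and at each price jump we choose a state that satisfies condition (i) of Lemma \ref{prop}.

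(a) Let $(q^j)$ be a maximal $h$-separated set. State $j$ has label $\Phi_t(q^j)$ at time $t$. These labels are $Ch$-dense for every $t$, so (i) can be met. The state does not change between price jumps, so the error in (ii) is zero. By \eqref{gap} and Lemma \ref{prop}, the portfolio $\pi^*(t,q_{t-})$ loses at most $Ch^2$. If the $\lambda_i$ are equal, $\Phi_t$ is the identity. If in addition $\pi^*$ does not depend on $t$, the clock is never used.

(b) Take $q^j$ and $n_j$ from Lemma \ref{cover}. The states are the pairs of integers $(j,k)$ with $-n_j\le k\le\lceil T+1\rceil n_j$, and their labels are $\Phi_{k/n_j}(q^j)$. There are at most $Ch^{-m}$ of them. Since $\sigma(q^j)/n_j\le\sigma(q^j)/\sqrt{n_j}\le h$, the labels with $|k|\le n_j$ are $Ch$-dense by \eqref{speed}. We use only these to meet (i).

Between price jumps, $j$ is fixed and $k$ increases by one at rate $n_j$ until it reaches its largest value. Over a period of length $s\le T$, the increase of $k/n_j$ differs from $s$ by at most $T/n_j$ in mean square. The upper limit on $k$ can only reduce this error, because it allows an increase of at least $T$. By \eqref{speed}, the mean in (ii) is at most $C\max_j\sigma(q^j)^2T/n_j\le Ch^2$. So the portfolio $\pi^*(q_{t-})$ loses at most $Ch^2$.

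(c) Replace time by an Erlang clock, as in Carr \cite{Carr}. Let $N'$ be a Poisson process of rate $h^{-2}$, independent of the market, and put $\hat t=\min(T,h^2N'_t)$. This process takes at most $Th^{-2}+2$ values, and $\Exp\sup_{t\le T}|\hat t-t|^2\le4Th^2$. Use the construction in (a) with states $(j,\hat t\,)$, labels $\Phi_{\hat t}(q^j)$ and portfolio values $\pi^*(\hat t,\Phi_{\hat t}(q^j))$. It is time-homogeneous, and (ii) follows from \eqref{speed}. By \eqref{gap} and Lemma \ref{prop}, the loss is at most $Ch^2$.
\end{proof}

\section{Examples}

\subsection{Logarithmic utility}

We start with the problem of consumption and terminal wealth, $\alpha=0$.

\begin{theorem}\label{thmlog}
Let $\alpha=0$ and let Assumption \ref{interior} hold. If $m=2$, then $\Delta_2=0$. If $m\ge3$ and Assumption \ref{nondeg} holds, then
\[
\Dc_K\asymp K^{-2/(m-1)},\qquad
\Delta_K\asymp\begin{cases}K^{-2/(m-1)}&\text{if all }\lambda_i\text{ are equal},\\ K^{-2/m}&\text{otherwise.}\end{cases}
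\]
The upper bounds hold without Assumption \ref{nondeg}.
\end{theorem}

\begin{proof}
Fix a portfolio. By Jensen's inequality, along each path,
\[
\int_0^T\ln\frac{c_t}{V_t}\,dt+\ln\Bigl(x-\int_0^T\frac{c_t}{V_t}\,dt\Bigr)\le(T+1)\ln\frac{x}{T+1}.
\]
Equality holds for $c_t=xV_t/(T+1)$, the consumption rule of \cite{LS}. The form of the compensator gives $\Exp\ln V_t=\Exp\int_0^tp_sg(\pi_s)\,ds$. Therefore
\[
J(\pi)=(T+1)\ln\frac{x}{T+1}+\Exp\int_0^T(T+1-t)\,p_tg(\pi_t)\,dt .
\]
So Assumption \ref{quad} holds with $H(t,p,\pi)=pg(\pi)$, $\Gamma_t=T+1-t$ and $\kappa=1$. The maximizer $\pi^*(t,p)=\pi^\circ(p)$ is smooth and does not depend on $t$. For $m=2$ we have $p_t=e_{\eps(t)}$, and $\eps(t)$ is a function of the parity of $N_t$. This recovers the optimal two-regime portfolio of \cite{LS}. For $m\ge3$, apply parts (a) and (b) of Theorems \ref{main} and \ref{upper}.
\end{proof}

\begin{example}\label{ex}
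Let $m\ge3$, $\alpha\in[0,1)$, $\mu=r$, $E=[-\frac12,\frac12]$ and $\Pi=[-1,1]$. Take arbitrary intensities, $P_{ij}=1/(m-1)$ for $i\ne j$, and Lebesgue densities
\[
\ell_i(y)\propto\exp\bigl(b\,(y+y^3+\dots+y^{2i+1})\bigr)
\]
with $b>0$ small. For $b=0$ every $\bar\pi_i$ is zero, so Assumption \ref{interior} holds for small $b$. The eigenvalues of $P$ are $1$ and $-1/(m-1)$, and $P^2$ is positive. The functions $\ln(\ell_i/\ell_0)$, $i\ge1$, are polynomials of distinct positive degrees.

The density $\ell_0$ and the ratios $\ell_{i+1}/\ell_i$ are strictly increasing. So $F_0$ has positive mean, and the $F_i$ increase strictly in stochastic order. As $y(1+\pi y)^{\alpha-1}$ is strictly increasing in $y$, it follows that $0<\bar\pi_0<\dots<\bar\pi_{m-1}$. Thus Assumption \ref{nondeg} holds. For $\alpha=0$, $m=3$ and intensities $(1,2,3)$, we get $\Delta_K\asymp K^{-2/3}$ and $\Dc_K\asymp K^{-1}$.
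\end{example}

\subsection{Fractional power utility}

Now let $0<\alpha<1$. A price jump also changes future investment opportunities, so the optimal portfolio contains a hedge that depends on the time left. Put $\bar g(q)=\max_{\pi\in\Pi}qg(\pi)$, and define the \emph{hedging term}
\begin{equation}\label{eta}
\eta(p):=\int_Ey\,(1+\pi^\circ(p)y)^{\alpha-1}\bigl[\bar g(\nm{pM(y)})-\bar g(p)\bigr]\,pM(y)\one\,\nu(dy).
\end{equation}

\begin{lemma}\label{lempower}
Let $0<\alpha<1$ and let Assumption \ref{interior} hold. Then Assumption \ref{quad} holds and $\pi^*(T,\cdot)=\pi^\circ$. Moreover, $\pi^*$ is strictly differentiable at $(T,p)$ for every $p\in\Sigma$, with
\[
\partial_t\pi^*(T,p)=\frac{\alpha\,\eta(p)}{p\,g''(\pi^\circ(p))}.
\]
\end{lemma}

\begin{proof}
Adding the same constant to $r$ and $\mu$ multiplies $J$ by a positive constant and changes neither $\pi^\circ$ nor $\eta$. So we may assume $\beta\ge0$ on $\Pi$. In this proof $|q|$ is the $\ell^1$ norm. For non-negative rows $q$, consider the equation
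\begin{equation}\label{hjb}
v(t,q)=qe^{-(T-t)\Lambda}\one+\alpha\int_t^T\max_{\pi\in\Pi}H\bigl(s,qe^{-(s-t)\Lambda},\pi\bigr)\,ds,
\end{equation}
where
\[
H(t,q,\pi):=\beta(\pi)v(t,q)+\frac1\alpha\int_E(1+\pi y)^\alpha v(t,qM(y))\,\nu(dy).
\]
For every signed row $q$ we have $\int|qM(y)|\,\nu(dy)\le|q|\max_i\lambda_i$. Hence Picard iteration from $0$ converges, uniformly on bounded sets, to the unique continuous solution that is homogeneous of degree one in $q$. By induction, the iterates are non-negative and Lipschitz in $q$ with constant $e^{C(T-t)}$. Then \eqref{hjb} gives
\begin{equation}\label{lipv}
v(t,q)\ge c|q|,\qquad|v(t,q)-v(t',q')|\le C\bigl(|t-t'||q|+|q-q'|\bigr).
\end{equation}
It follows that $\partial_\pi^2H\le-c$ on $[0,T]\times\Sigma\times\Pi$, and that
\begin{equation}\label{foc}
\partial_\pi H(t,p,\pi)=(\mu-r)v(t,p)+\int_Ey(1+\pi y)^{\alpha-1}v(t,pM(y))\,\nu(dy)
\end{equation}
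is Lipschitz there.

By \eqref{hjb} and homogeneity, between jumps
\[
\frac{d}{dt}v(t,p_t)=(p_t\lambda)\,v(t,p_t)-\alpha\max_\Pi H(t,p_t,\cdot).
\]
The jumps of $V_t^\alpha v(t,p_t)$ have compensator
\[
V_t^\alpha\Bigl[\int_E(1+\pi_ty)^\alpha v(t,p_tM(y))\,\nu(dy)-(p_t\lambda)\,v(t,p_t)\Bigr]dt .
\]
So $V_t^\alpha v(t,p_t)+\alpha\int_0^tV_s^\alpha G(s,p_s,\pi_s)\,ds$ is a local martingale. Since $\Pi$ and $E$ are compact, $c\kappa^{-N_t}\le V_t^\alpha\le C\kappa^{N_t}$ for some $\kappa\ge1$, so it is a martingale. Thus
\[
J(\pi)=\frac{x^\alpha}{\alpha}v(0,p_0)-\Exp\int_0^T(xV_t)^\alpha G(t,p_t,\pi_t)\,dt .
\]
The last term vanishes for $\pi_t=\pi^*(t,p_{t-})$. This proves Assumption \ref{quad}. Also $H(T,q,\pi)=qg(\pi)+q\lambda/\alpha$, so $\pi^*(T,\cdot)=\pi^\circ$.

It remains to expand near $T$. The function $B(s,q):=\max_\Pi H(s,q,\cdot)-q\lambda/\alpha$ satisfies the Lipschitz bound in \eqref{lipv}, and $B(T,\cdot)=\bar g$. Equation \eqref{hjb} can be written as
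\begin{gather*}
v(t,q)=q\one+\alpha(T-t)\bar g(q)+v_1(t,q),\\
v_1(t,q):=\alpha\int_t^T\bigl[B(s,qe^{-(s-t)\Lambda})-B(T,q)\bigr]ds .
\end{gather*}
For $t\ge T-\delta$ the integrand is bounded by $C\delta|q|$. It is $C$-Lipschitz in $q$ and $C|q|$-Lipschitz in $t$. So for $t,t'\ge T-\delta$,
\[
|v_1(t,q)-v_1(t',q')|\le C\delta\bigl(|t-t'||q|+|q-q'|\bigr).
\]
Substitute this expansion in \eqref{foc}. We get
\[
\partial_\pi H(t,p,\pi)=pg'(\pi)+\alpha(T-t)\tilde\eta(p,\pi)+H_1(t,p,\pi),
\]
where $H_1$ is $C\delta$-Lipschitz on $[T-\delta,T]\times\Sigma\times\Pi$, and
\[
\tilde\eta(p,\pi):=(\mu-r)\bar g(p)+\int_Ey(1+\pi y)^{\alpha-1}\bar g(pM(y))\,\nu(dy)
\]
is Lipschitz. Hence $\partial_\pi H$ is strictly differentiable wherever $t=T$. The equation $pg'(\pi^\circ(p))=0$ shows that $\tilde\eta(p,\pi^\circ(p))=\eta(p)$.

Near $(T,p)$ the Lipschitz function $\pi^*$ takes values in the interior of $\Pi$, so $\partial_\pi H$ vanishes along it. Subtract this equation at two points $(t,q)$ and $(t',q')$ tending to $(T,p)$. With $g'$ and $g''$ evaluated at $\pi^\circ(p)$, we find
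\[
pg''\cdot\bigl(\pi^*(t,q)-\pi^*(t',q')\bigr)=\alpha\eta(p)(t-t')-(q-q')g'+o\bigl(|t-t'|+|q-q'|\bigr),
\]
which completes the proof.
\end{proof}

\begin{theorem}\label{thmpower}
Let $0<\alpha<1$ and $m\ge3$, and let Assumptions \ref{interior} and \ref{nondeg} hold. Then $\Dc_K\asymp K^{-2/(m-1)}$. If moreover $\eta(\bar q)\ne0$, where $\bar q$ is the left Perron vector of $M(\bar y)$ for some $\bar y\in E_0$, then
\[
\Delta_K\asymp K^{-2/(m+1)}.
\]
The upper bounds need only Assumption \ref{interior}.
\end{theorem}

\begin{proof}
Combine Lemma \ref{lempower} with parts (a) and (c) of Theorems \ref{main} and \ref{upper}.
\end{proof}

\begin{example}
Take the market of Example \ref{ex} with equal intensities. We show that $\eta(p)<0$ for every positive $p$. Let $\hat p(y)\in\Sigma$ have entries proportional to $p_i\ell_i(y)$. It increases strictly with $y$ in likelihood ratio order. For $\pi>0$ the numbers $g_i(\pi)$ increase strictly with $i$, so
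\[
\nm{pM(y)}g(\pi)=\frac{1}{m-1}\Bigl(\sum_ig_i(\pi)-\hat p(y)g(\pi)\Bigr)
\]
decreases strictly with $y$. Since $\pi^\circ>0$, the same is true of $\bar g(\nm{pM(y)})$.

Because $\mu=r$, the first-order condition for $\pi^\circ(p)$ allows us to replace $\bar g(p)$ in \eqref{eta} by any constant. With the constant $\bar g(\nm{pM(0)})$, the integrand is negative for all $y\neq0$, as required. By continuity, $\eta(\bar q)\ne0$ persists when the intensities are close to equal. So the order $K^{-2/(m+1)}$ occurs for every $m\ge3$ and every $\alpha\in(0,1)$.
\end{example}

We end with two regimes. Here the chain is observed, and only time has to be remembered.

\begin{corollary}\label{two}
Let $m=2$ and $0<\alpha<1$, and let Assumption \ref{interior} hold. If $\mu=r$ or $g_0(\bar\pi_0)=g_1(\bar\pi_1)$, then $\bar\pi_{\eps(t-)}$ is optimal and $\Delta_2=0$. In all other cases $\Delta_K\asymp1/K$.
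\end{corollary}

\begin{proof}
We have $p_t=e_{\eps(t)}$ and
\[
H(t,e_i,\pi)=\beta(\pi)v(t,e_i)+\frac{\lambda_i}{\alpha}\,v(t,e_{1-i})\int_E(1+\pi y)^\alpha F_i(dy).
\]
So \eqref{hjb} restricts to a closed system for $v(\cdot,e_0)$ and $v(\cdot,e_1)$. If $\mu=r$, then $\beta$ is constant and the maximizer is $\bar\pi_i$. If $g_0(\bar\pi_0)=g_1(\bar\pi_1)=k$, the solution is $v(t,e_0)=v(t,e_1)=e^{\alpha k(T-t)}$, and the maximizer is again $\bar\pi_i$.

In all other cases, \eqref{eta} gives
\[
\eta(e_i)=(\mu-r)\bigl(g_i(\bar\pi_i)-g_{1-i}(\bar\pi_{1-i})\bigr)\ne0 .
\]
By Lemma \ref{lempower}, $\pi^*(\cdot,e_{i_0})$ is bi-Lipschitz on some interval $[T-2\delta,T]$. Given a $K$-regime portfolio, let $\psi(z)$ minimize $|\pi^*(\cdot,e_{i_0})-a(z)|$ on this interval. By \eqref{gap},
\[
\Exp\Bigl[\int_{T-2\delta}^T|t-\psi(Z_t)|^2dt\Bigm|N_T=0\Bigr]\le C\Loss(\pi).
\]
Lemma \ref{track} with $d=1$ gives $\Loss(\pi)\ge c/K$. For the upper bound, let the state consist of the parity of $N_t$ and the clock $\hat t$ from the proof of Theorem \ref{upper}(c), and hold $\pi^*(\hat t,e_{\eps(t)})$. This uses at most $Ch^{-2}$ states and loses at most $Ch^2$.
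\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} D. Aldous and L. Shepp, \emph{The least variable phase type distribution is Erlang}, Comm. Statist. Stochastic Models \textbf{3} (1987), 467--473.

\bibitem{BR} N. B\"auerle and U. Rieder, \emph{Portfolio optimization with jumps and unobservable intensity process}, Math. Finance \textbf{17} (2007), 205--224.

\bibitem{BSD} A. Brandejsky, B. de Saporta and F. Dufour, \emph{Optimal stopping for partially observed piecewise-deterministic Markov processes}, arXiv:1207.2886.

\bibitem{Bre} P. Br\'emaud, \emph{Point processes and queues: martingale dynamics}, Springer, 1981.

\bibitem{CDR} G. Callegaro, G. B. Di Masi and W. J. Runggaldier, \emph{Portfolio optimization in discontinuous markets under incomplete information}, Asia-Pacific Financial Markets \textbf{13} (2006), 373--394.

\bibitem{Carr} P. Carr, \emph{Randomization and the American put}, Rev. Financial Studies \textbf{11} (1998), 597--626.

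\bibitem{CY} T. Choulli and X. Yin, \emph{Log-optimal portfolios for market models with regime switching}, arXiv:2611.20163.

\bibitem{GL} S. Graf and H. Luschgy, \emph{Foundations of quantization for probability distributions}, Lecture Notes in Math. 1730, Springer, 2000.

\bibitem{JaS} B. Jakubczyk and E. D. Sontag, \emph{Controllability of nonlinear discrete-time systems: a Lie-algebraic approach}, SIAM J. Control Optim. \textbf{28} (1990), 1--33.

\bibitem{JS} M. Junca and R. Serrano, \emph{Utility maximization in pure-jump models driven by marked point processes and nonlinear wealth dynamics}, arXiv:1411.1103.

\bibitem{KY} A. D. Kara and S. Y\"uksel, \emph{Near optimality of finite memory feedback policies in partially observed Markov decision processes}, arXiv:2010.07452.

\bibitem{KES} E. Kutay, A. Eryilmaz and N. Shroff, \emph{Finite-memory control of POMDPs: fundamental limits and efficient design}, arXiv:2611.03414.

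\bibitem{LR} O. L\'opez and N. Ratanov, \emph{Option pricing driven by a telegraph process with random jumps}, J. Appl. Probab. \textbf{49} (2012), 838--849.

\bibitem{LS} O. L\'opez and R. Serrano, \emph{Martingale approach to optimal portfolio-consumption problems in Markov-modulated pure-jump models}, arXiv:1406.3112.

\bibitem{MC} S. E. Marzen and J. P. Crutchfield, \emph{Nearly maximally predictive features and their dimensions}, arXiv:1702.08565.

\bibitem{PRS} H. Pham, W. Runggaldier and A. Sellami, \emph{Approximation by quantization of the filter process and applications to optimal stopping problems under partial observation}, Monte Carlo Methods Appl. \textbf{11} (2005), 57--81.

\end{thebibliography}

\end{document}
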